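\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\cost}{cost}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Regional Fulfillment via Explicit Backlogs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When orders are routed greedily to fulfillment centers, backlogs build up, and dividing the network into regions can reduce them. Hathcock, Ravi and Sinha proved that on a line with unit demands and capacities and aspect ratio $\rho$, a division into $3\log_2\rho$ regions, not necessarily contiguous, brings the total delay within a factor six of the minimum assignment cost. We give a simpler proof. For $\rho\ge 2$ we write the backlogs down and check equilibrium with one triangle inequality, and for $\rho<2$ one region suffices. The factor drops to five, and a short reduction extends the theorem, with the same assumptions and constants, from the line to every metric. We also give short proofs of their other three main results, including the characterization of equilibria, without appealing to linear programming duality.
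\end{abstract}

\section{Introduction}

An online order is delayed in two ways: it waits at a fulfillment center (FC), and then it travels to the customer. Sending every order to the FC that can deliver it soonest is best for that order, but it can create long queues at well-placed FCs. One remedy, adopted by Amazon~\cite{SAA26}, is to divide the network into regions. Hathcock, Ravi and Sinha~\cite{HRS26} gave a model that explains why this helps. In this paper we simplify the analysis of their model.

\paragraph{Backlog Equilibria:}
Each FC $j$ carries a backlog $\beta_j\ge0$, and a demand $i$ at distance $\ell_{ij}$ from it sees the delay $\ell_{ij}+\beta_j$. In equilibrium, every demand uses an FC of least delay, capacities are respected, and only full FCs have a backlog. The total delay can then be far larger than the total travel time.

\paragraph{Regionalization:}
For an example, put $n$ unit-capacity FCs at $0,3,6,\dots$ and $n$ unit demands at $2,5,8,\dots$. In equilibrium each demand is served by the FC two units to its left, although the next FC is only one unit to its right. Each backlog must therefore exceed the previous one by at least $1$. The total delay is $\Omega(n^2)$, while the travel time is $2n$.

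Now round the position of each FC down to a multiple of $8$, call that point its \emph{anchor}, and let its backlog be the distance to the anchor. Each demand then waits as if its order had been shipped from the anchor, which is at most $9$ units away. Form three regions according to the anchor modulo $24$. Every other anchor in a demand's region is at least $15$ units away, so no demand wants to switch, and the total delay is at most $9n$. This example contains the whole idea of our proof.

\subsection{Contributions}

Four main results are stated in~\cite{HRS26}. Our chief target is the one with the most involved proof: on a line with unit demands and capacities and aspect ratio $\rho$, using $3\log_2\rho$ regions gives delay at most six times the minimum assignment cost. The original argument builds each region from well-separated segments and takes a minimum-delay equilibrium in it, whose existence comes from linear programming duality. It then shows that every segment has an FC of zero backlog, by choosing an extremal segment, perturbing its dual variables to find a tight constraint, and deriving a contradiction.

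Anchors replace all of these steps. For $\rho\ge2$, the proof in Section~\ref{sec:line} is read directly off the definitions, and it works for any matching, optimal or not. It gives the factor five, and it accounts for idle FCs and for the rounding of the logarithm. For $\rho<2$ a single region is enough.

The argument is repeated in~\cite{HRS26} for $q$-dimensional Euclidean space, where the stated bounds are $(2+\sqrt q)^q\log\rho$ regions and a factor $4\sqrt q+2$. We instead observe that the delays and backlogs of a global equilibrium place any metric instance on a line. So for unit demands and capacities, the bounds for the line hold in every metric, with no dependence on dimension.

We prove the other three results as well. The characterization of equilibria is classical in substance, and its proof in~\cite{HRS26} is short once strong duality is granted. We replace that appeal by a direct two-paragraph argument. For the bound on the delay of a single region with integer data, a formula for the backlogs replaces the analysis of the graph of tight edges. The result on one region per FC is immediate, and we keep its original proof.

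\subsection{Related Work}

Amazon's regionalization is described in~\cite{SAA26}, and \cite{GST25} study an optimization model for designing regions. The closest work to ours is~\cite{HRS26}, and we know of no other proof of its logarithmic bound. We take from it the model, the grouping of matched pairs by length scale, and the use of three residue classes at each scale. The last device is in the spirit of the shifting technique of~\cite{HM85}. What we add is the explicit choice of backlogs and the reduction to the line.

The correspondence between equilibrium prices and dual solutions of the assignment problem goes back to~\cite{KB57,SS71}, and a continuous transport model with queues is treated in~\cite{CJP09}. Reading a price as the marginal value of capacity, as we do in Lemma~\ref{lem:exist}, is a standard idea; see~\cite{Leo83} for assignment markets. Our reduction to the line rests on a finite form of the Kantorovich--Rubinstein principle that dual potentials for metric costs can be taken to be $1$-Lipschitz; see~\cite{Vil03}. We prove what we need of these facts.

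\section{Preliminaries and Problem Statement}

\paragraph{Equilibrium Solutions and Delay.}
A finite set $\D$ of demands and a set $\F$ of $k$ FCs lie in a metric $\ell$. Demand $i$ has size $D_i>0$, FC $j$ has capacity $C_j>0$, and $D:=\sum_iD_i\le\sum_jC_j$. An \emph{assignment} is a matrix $x\ge0$ with $\sum_jx_{ij}=D_i$ for all $i$ and $\sum_ix_{ij}\le C_j$ for all $j$. FC $j$ is \emph{full} if its load $\sum_ix_{ij}$ is $C_j$, and \emph{idle} if its load is zero. Let $\cost(x)=\sum_{ij}\ell_{ij}x_{ij}$, and let $\OPT$ be the minimum cost, which is attained by compactness.

We use one outside fact, also used in~\cite{HRS26}: if all $D_i$ and $C_j$ are integers, then some minimum cost assignment is integral~\cite{HK56}. When all $D_i=C_j=1$, we call an integral assignment a \emph{matching}.

\begin{definition}
An assignment $x$ and backlogs $\beta\ge0$ form an \emph{equilibrium solution} if $x_{ij}>0$ implies $\ell_{ij}+\beta_j\le\ell_{ij'}+\beta_{j'}$ for all FCs $j'$, and $\beta_j=0$ whenever $j$ is not full.
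\end{definition}

\begin{definition}
In an equilibrium solution, demand $i$ has \emph{delay} $\delta_i=\min_j(\ell_{ij}+\beta_j)$, and the \emph{total delay} is $\sum_iD_i\delta_i$.
\end{definition}

\paragraph{Regionalized Solutions.}
A demand may be restricted to the FCs of its own region.

\begin{definition}
An \emph{$r$-regionalized solution} divides the demands and FCs among $r$ regions, each with enough capacity for its demand, and gives an equilibrium solution for each region. Its total delay is the sum over the regions.
\end{definition}

Backlogs are nonnegative, so every regionalized solution has total delay at least $\OPT$. As in the corresponding results of~\cite{HRS26}, regions need not be contiguous, and a region may contain only idle FCs. The \emph{aspect ratio} is $\rho=\max\ell_{ij}/\min\ell_{ij}$, taken over $i\in\D$ and $j\in\F$. Whenever $\rho$ appears we assume that it is finite, and we scale so that $1\le\ell_{ij}\le\rho$.

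\paragraph{Problem Statements and Results.}
The next four theorems carry the same numbers as their counterparts in~\cite{HRS26}. Section~\ref{sec:char} relates equilibria to the assignment program~\eqref{eq:P} and its dual~\eqref{eq:D}.

\begin{restatable}{theorem}{thmchar}\label{thm:char}
A pair $(x,\beta)$ is an equilibrium solution with delays $\delta$ if and only if $x$ is optimal for~\eqref{eq:P} and $(\delta,\beta)$ is optimal for~\eqref{eq:D}.
\end{restatable}

Section~\ref{sec:reg} treats the two extreme numbers of regions. The integrality hypotheses below are implicit in~\cite{HRS26}, whose proofs use an integral minimum cost assignment.

\begin{restatable}{theorem}{thmk}\label{thm:k}
With unit demands and integer capacities, the least total delay of a $k$-regionalized solution is $\OPT$.
\end{restatable}

\begin{restatable}{theorem}{thmone}\label{thm:one}
With integer demands and capacities, some $1$-regionalized solution has total delay at most $D\cdot\OPT$.
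\end{restatable}

Section~\ref{sec:metrics} proves the logarithmic bound. The maximum in the statement only records that one region is always needed.

\begin{restatable}{theorem}{thmline}\label{thm:line}
Every instance on a line with unit demands and capacities has a regionalized solution with at most $\max\{1,3\log_2\rho\}$ regions and total delay at most $5\cdot\OPT$.
\end{restatable}

The extension below contains the result of~\cite{HRS26} for Euclidean spaces.

\begin{restatable}{theorem}{thmmetric}\label{thm:metric}
Every instance in any metric with unit demands and capacities has a regionalized solution with at most $\max\{1,3\log_2\rho\}$ regions and total delay at most $5\cdot\OPT$.
\end{restatable}

\section{Characterization of Backlogs}\label{sec:char}

The two programs are
\begin{gather}
\min\bigl\{\cost(x): x\text{ is an assignment}\bigr\},\tag{P}\label{eq:P}\\
\max\Bigl\{\sum_iD_i\delta_i-\sum_jC_j\beta_j:\ \beta\ge0,\ \delta_i\le\ell_{ij}+\beta_j\text{ for all }i,j\Bigr\}.\tag{D}\label{eq:D}
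\end{gather}
We first show that equilibria exist. The backlog of an FC will be the rate at which extra capacity there would save cost.

\begin{lemma}\label{lem:exist}
Every minimum cost assignment $x$ is part of an equilibrium solution $(x,\beta)$.
\end{lemma}

\begin{proof}
A \emph{trial at $j$} is a pair $(y,\eps)$, where $\eps>0$ and $y$ is an assignment for the instance with $C_j$ raised by $\eps$. Its \emph{rate} is $(\cost(x)-\cost(y))/\eps$. Let $\beta_j$ be the supremum of the rates of trials at $j$. Taking $y=x$ shows that $\beta_j\ge0$. The excess load at $j$ can be moved to FCs with spare capacity at a cost of at most $\eps\max\ell$, so $\beta_j\le\max\ell<\infty$. For $0<t\le1$, the pair $(x+t(y-x),\,t\eps)$ is a trial at $j$ with the same rate. We may therefore take $y$ as close to $x$, and $\eps$ as small, as we wish.

If $j$ is not full in $x$, such a $y$ respects the original capacities. Its rate is then at most $0$, so $\beta_j=0$. If $x_{ij}>0$, such a $y$ has $y_{ij}\ge\eps$. Moving $\eps$ units of demand $i$ from $j$ to another FC $j'$ gives a trial at $j'$ and adds $\ell_{ij}-\ell_{ij'}$ to the rate. Taking suprema gives $\beta_{j'}\ge\beta_j+\ell_{ij}-\ell_{ij'}$, as required.
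\end{proof}

\thmchar*

\begin{proof}
For feasible $x$ and $(\delta,\beta)$, the objective of~\eqref{eq:P} exceeds that of~\eqref{eq:D} by
\[
\sum_{ij}x_{ij}(\ell_{ij}+\beta_j-\delta_i)+\sum_j\beta_j\Bigl(C_j-\sum_ix_{ij}\Bigr).
\]
Every term is nonnegative, and the feasible pairs for which all terms vanish are exactly the equilibrium solutions with their delays. By Lemma~\ref{lem:exist} such a pair exists. Hence the pairs with zero gap are exactly the optimal pairs.
\end{proof}

\section{Regionalization}\label{sec:reg}

With one region for each FC, no backlog is needed.

\thmk*

\begin{proof}
Take an integral minimum cost assignment. Let each FC form a region with the demands it serves, and give it backlog zero. The total delay equals the lower bound $\OPT$.
\end{proof}

For a single region, view each order as being in transit during the time interval $[\beta_j,\delta_i]$, and delete all the time during which nothing is in transit.

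\thmone*

\begin{proof}
By Lemma~\ref{lem:exist}, take an equilibrium solution $(x,\beta)$ with $x$ integral and of minimum cost. Let $U$ be the union of the intervals $[\beta_j,\beta_j+\ell_{ij}]$ over the pairs with $x_{ij}>0$, and let $\varphi(t)$ be the length of $U\cap[0,t]$. Then $\varphi$ is nondecreasing and $1$-Lipschitz, and $\varphi(0)=0$. Also $\varphi\le\OPT$, because $x$ is integral. If $x_{ij}>0$, then for every FC $j'$,
\[
\ell_{ij}+\varphi(\beta_j)=\varphi(\ell_{ij}+\beta_j)\le\varphi(\ell_{ij'}+\beta_{j'})\le\ell_{ij'}+\varphi(\beta_{j'}).
\]
So $x$ with the backlogs $\varphi(\beta_j)$ is an equilibrium solution. Each of its delays is a value of $\varphi$, and hence is at most $\OPT$.
\end{proof}

\section{Regionalization for Line and General Metrics}\label{sec:metrics}

All demands and capacities in this section are unit.

\subsection{Approximation for Line Metrics}\label{sec:line}

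We identify demands and FCs with their coordinates, and carry out the construction from the introduction at each length scale.

\begin{lemma}\label{lem:anchor}
Let $R\ge2$. On a line, suppose that $\ell_{ij}\le R$ for all demands $i$ and FCs $j$, and take any matching whose pairs all have length at least $1$. This matching is the assignment of a regionalized solution with at most $3\log_2R$ regions in which $\delta_i\le5\ell_{ij}$ for every matched pair $(i,j)$.
\end{lemma}

\begin{proof}
We give each matched pair $(i,j)$ an \emph{anchor} $a$, a point such that $j$ lies between $i$ and $a$ (possibly $a=j$), and we set $\beta_j=|j-a|$. A region made of matched pairs is then in equilibrium, with $\delta_i=|i-a|$, provided that each demand's own anchor is a nearest one to it in the region. Indeed, all its FCs are full, and for any FC $j'$ in the region, with anchor $a'$,
\[
\ell_{ij'}+\beta_{j'}=|i-j'|+|j'-a'|\ \ge\ |i-a'|\ \ge\ |i-a|=\ell_{ij}+\beta_j .
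\]

\emph{Pairs with $\ell_{ij}<R/4$.} Let $u$ be the power of two with $u\le\ell_{ij}<2u$. Walk from $j$ away from $i$, and let $a$ be the first multiple of $4u$ reached, counting $j$ itself. For each $u$, form three regions according to $a$ modulo $12u$. We have $|i-a|<\ell_{ij}+4u<6u$, while distinct anchors in a region are at least $12u$ apart. So $a$ is the nearest anchor to $i$, and $\delta_i<\ell_{ij}+4u\le5\ell_{ij}$.

\emph{Pairs with $\ell_{ij}\ge R/4$.} Those with $j<i$ form one region, all anchored at the leftmost FC. Those with $j>i$ form another, all anchored at the rightmost FC. Here $\delta_i=|i-a|\le R\le4\ell_{ij}$.

The idle FCs form one more region, with zero backlogs. Since $1\le u<R/4$ and $R\ge2$, there are at most $\log_2R-1$ values of $u$. The number of regions is thus at most $3(\log_2R-1)+2+1=3\log_2R$.
\end{proof}

\thmline*

\begin{proof}
If $\rho\ge2$, apply Lemma~\ref{lem:anchor} with $R=\rho$ to a minimum cost matching, and sum over the demands.

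If $\rho<2$, one region suffices, in any metric. Take an equilibrium solution from Lemma~\ref{lem:exist} and subtract the smallest backlog from all backlogs. This preserves equilibrium, and some FC now has backlog zero. Every delay is then at most $\rho$, so the total delay is at most $2D\le2\cdot\OPT$.
\end{proof}

\subsection{Approximation for General Metrics}

A global equilibrium supplies the coordinate that a general metric lacks.

\thmmetric*

\begin{proof}
The case $\rho<2$ was just treated, so let $\rho\ge2$. By Lemma~\ref{lem:exist}, take an equilibrium solution $(x,\beta)$, with delays $\delta$, in which $x$ is a minimum cost matching. Place each demand $i$ at the point $\delta_i$ of a line, and each FC $j$ at the point $\beta_j$. Matched pairs keep their lengths. We claim that no demand--FC distance grows, that is,
\[
|\delta_i-\beta_j|\le\ell_{ij}\qquad\text{for all }i\in\D,\ j\in\F.
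\]
The inequality $\delta_i\le\ell_{ij}+\beta_j$ holds by the definition of $\delta_i$. The inequality $\beta_j\le\ell_{ij}+\delta_i$ is clear if $j$ is idle, since then $\beta_j=0$. Otherwise let $j$ serve $i'$ and let $j'$ serve $i$. Equilibrium and the triangle inequality give
\[
\ell_{i'j}+\beta_j\le\ell_{i'j'}+\beta_{j'}\le\ell_{i'j}+\ell_{ij}+\ell_{ij'}+\beta_{j'}=\ell_{i'j}+\ell_{ij}+\delta_i,
\]
which proves the claim.

Apply Lemma~\ref{lem:anchor} with $R=\rho$ to the matching $x$ on this line, and use the resulting regions and backlogs in the original metric. For each demand, its own FC offers the same delay as on the line, and every other FC offers at least the delay it did on the line. So every region stays in equilibrium, and the total delay is still at most $5\cost(x)=5\cdot\OPT$.
\end{proof}

The last two theorems remain true if every region must contain a demand. In the proof above, first lower the backlogs of all matched FCs by the smallest among them, which preserves equilibrium. Some matched FC $j^*$ is then placed at $0$, the leftmost point, together with all idle FCs. In both cases of Lemma~\ref{lem:anchor}, the anchor of $j^*$ is $0$, so its new backlog is zero. The idle FCs can join the region of $j^*$ with backlog zero, since on the line they offer the same delays as $j^*$.

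\section{Conclusion}

The logarithmic bound of~\cite{HRS26} needs no analysis of minimum-delay equilibria, because it is enough to exhibit one good equilibrium, and distances to a grid provide it. For unit demands and capacities, the same construction serves every metric. Our regions, like those in the original proof, are generally not contiguous. The questions raised in~\cite{HRS26} about contiguous regions and about the complexity of finding an optimal regionalization are not addressed here.

\end{document}
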